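# When does a large spherical factor model have an estimation threshold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a one-factor model with $n$ series, $T$ dates, $n/T\to c$, and i.i.d. $N(0,\sigma^2)$ idiosyncratic terms. The principal components estimator is asymptotically uncorrelated with the factor when the cumulative effect $d$ of the factor is below $\sqrt c\sigma^2$. We ask for which factors some positive level of $d$ defeats every estimator. For an arbitrary linear process with finite variance, we prove that such a level exists if and only if the autocorrelations are square summable and the innovations satisfy $P(|\xi|>x)=O(x^{-4}\log x)$. The level can equal $\sqrt c\sigma^2$ if and only if the factor is serially uncorrelated and $P(|\xi|>x)=O(x^{-6}\log^2x)$. For a tail index $\alpha\in(2,4)$, an estimator computed in $O(nT\log T)$ operations is correlated with the factor at every $d>0$, even under unknown cross-sectional correlation of the noise. With square summable autocorrelations, the best attainable squared correlation is of order $(d^2/\log(1/d))^{(\alpha-2)/(4-\alpha)}$ as $d\to0$, and this estimator attains that order.

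## 1 Introduction

The factors extracted from macroeconomic and financial panels often barely stand out from the idiosyncratic noise. Onatski (2006, 2012) describes this situation by a model $X=LF'+\varepsilon$ in which the cumulative effect $d=L'L$ stays bounded as the panel grows. In the spherical case, the squared correlation between a factor and its principal components estimator tends to

$$\max\left\{0,\ \frac{d^2-c\sigma^4}{d(d+\sigma^2)}\right\}.\tag{1}$$

Thus the estimator fails below $\sqrt c\sigma^2$, in line with the phase transition of Baik, Ben Arous and Péché (2005).

Onatski (2006) lets the factor be a general stationary process, subject to one high-level requirement. His Assumption 3 iii) asks that $\sqrt T(F'F/T-1)$ be asymptotically normal. The requirement looks technical. It serves to compute asymptotic variances, while (1) needs only $F'F/T\to1$ (Benaych-Georges and Nadakuditi (2012)). It is also doubtful in finance, where tail indices near three are commonly reported (Gabaix (2009)).

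In this paper we ask what becomes of the threshold when the requirement is dropped and all estimators are allowed. It turns out that, for linear processes, the requirement is close to being equivalent to the existence of a threshold.

To describe the results, let $d_*$ be the level of $d$ below which no estimator is correlated with the factor. We find necessary and sufficient conditions for $d_*>0$, and for the possibility that $d_*=\sqrt c\sigma^2$. For i.i.d. standardized Student factors with $\alpha$ degrees of freedom, they give three regimes.

| Degrees of freedom | Threshold for all estimators |
|---|---|
| $2<\alpha<4$ | $d_*=0$ |
| $4\le\alpha<6$ | $0<d_*<\sqrt c\sigma^2$ for every $c$ |
| $\alpha\ge6$ | $d_*=\sqrt c\sigma^2$ for all sufficiently small $c$ |

In the first regime the factor can be estimated cheaply, for a reason that is easy to explain informally. The fraction $p$ of dates with the largest $|F_t|$ carries a signal of order $dp^{1-2/\alpha}$. The strongest spurious pattern on any fraction $p$ of dates is of order $\sqrt{p\log(1/p)}$. If $\alpha<4$, the signal dominates for every $p$ between $1/T$ and some positive constant, however small $d$ is. One can therefore start from a single extreme date and keep doubling the set of dates. An analogous effect removes the epidemic threshold on scale-free networks (Pastor-Satorras and Vespignani (2001)).

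Several lines of work are close to ours. Sparse priors are known to push $d_*$ below the spectral threshold (Lesieur, Krzakala and Zdeborová (2017), Perry et al. (2018)). Lelarge and Miolane (2019) and Miolane (2017) give variational formulae that determine $d_*$ implicitly for i.i.d. priors. We use an extension of these formulae due to Chen (2022). Zhang and Mondelli (2024) and Lyu and Yuan (2025) improve on principal components by suitable weighting. We know of no earlier characterization of the laws for which the threshold vanishes, even in the i.i.d. case.

Our estimator adapts the truncated power method of Yuan and Zhang (2013) and the growing-support idea of Xu, Wang and Eldar (2025). The decay rate that corresponds to tail index four already appears in Proposition 2 of the latter paper. In our notation, however, their guarantee for a $k$-sparse vector needs $n$ to be at least of order $k\log T$. This excludes a dense factor with $n$ proportional to $T$. For the symmetric version of our model, Sohn and Wein (2025) note that no polynomial-time algorithm was known to work below the spectral threshold for any prior that does not vary with the dimension.

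Relative to this literature, we add two exact characterizations that hold for all linear processes, a fast estimator that works at every signal strength for a fixed heavy-tailed law, and the optimal order of accuracy for very weak factors. The main new tool is Lemma 4, a dimension-free bound on the divergence between a noisy linear image of independent heavy-tailed variables and pure noise. It takes the place of low signal-to-noise expansions (Guo et al. (2011)), which require moments that we do not have. Logarithmic corrections like ours occur in the entropic central limit theorem of Bobkov, Chistyakov and Götze (2013).

Section 2 states the results, and Section 3 applies them. Section 4 proves them from a sequence of lemmas, whose own proofs follow the concluding Section 5.

## 2 Model, assumptions, and main results

We observe the $n\times T$ matrix

$$X=LF'+\varepsilon,\tag{2}$$

where $L\in\mathbb R^n$ is unknown and deterministic, and $F=(F_1,\dots,F_T)'$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

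**Assumption 1:** *$F_t=\sum_{j\in\mathbb Z}a_j\xi_{t-j}$, where $\sum_ja_j^2=1$ and the $\xi_t$ are i.i.d. with mean zero and variance one. The process does not depend on $T$.*

We put $\rho_h=EF_0F_h$. Sums over $h$ run over all integers.

**Assumption 2:** *The entries of $\varepsilon$ are i.i.d. $N(0,\sigma^2)$ and independent of $F$.*

For our estimator, a weaker condition is enough.

**Assumption 2':** *The columns of $\varepsilon$ are i.i.d. $N(0,\Sigma)$ and independent of $F$, where $\Sigma$ is unknown and $\|\Sigma\|\le\sigma^2$.*

**Assumption 3:** *$L'L=d$ is fixed, and $n/T\to c\in(0,\infty)$ as $T\to\infty$.*

An estimator has the form $\hat F=\sqrt Tv$, where $v$ is a unit vector that depends on $X$ and possibly on independent randomization. Let $Q(v)=v'F/\sqrt T$. Since $F'F/T\to1$, this is asymptotically both the sample correlation of $\hat F$ with $F$ and the coefficient $Q$ of Onatski (2006). Define

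$$\mathcal R(d)=\limsup_{T\to\infty}\ \sup_v\ \inf_{L'L=d}EQ^2(v),\qquad d_*=\inf\{d>0:\mathcal R(d)>0\}.$$

The estimators in the supremum may use $d$, $\sigma^2$, and the law of the factor. Lemma 2 below shows that $\mathcal R(d)>0$ for every $d>d_*$.

**Theorem 1:** *Under Assumptions 1, 2, and 3, $d_*>0$ if and only if*

$$\sum_h\rho_h^2<\infty\quad\text{and}\quad P(|\xi_1|>x)=O(x^{-4}\log x)\ \text{ as }x\to\infty.\tag{3}$$

No regularity of the tails or of the spectral density is assumed. The link with Assumption 3 iii) of Onatski (2006) is as follows.

**Corollary 1:** *Under the same assumptions, if $\sqrt T(F'F/T-1)$ is bounded in probability, then $d_*>0$. If $E\xi_1^4<\infty$, the converse also holds.*

The next result identifies the factors for which the principal components threshold can be the true one.

**Theorem 2:** *Under Assumptions 1, 2, and 3, $d_*\le\sqrt c\sigma^2(\sum_h\rho_h^2)^{-1/2}$. The equality $d_*=\sqrt c\sigma^2$ holds for at least one $c$ if and only if*

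$$\rho_h=0\ \text{ for all }h\ne0\quad\text{and}\quad P(|\xi_1|>x)=O(x^{-6}\log^2x).\tag{4}$$

*In that case it holds for all sufficiently small $c$.*

We now define the estimator. Let $k$ run over the dyadic integers $1,2,4,\dots$ not exceeding $T$, and put

$$S=X'X-\frac{\operatorname{tr}X'X}{T}I_T,\qquad\lambda_k=k\log\frac{eT}k,\qquad\delta_k^2=32\sigma^2(\sqrt n+\sqrt T)\sqrt{\lambda_k}.$$

1. Let $v_1$ be the coordinate vector of a date with the largest $S_{tt}$.
2. Obtain $v_{2k}$ from $Sv_k$ by keeping the $2k$ entries of largest absolute value, setting the rest to zero, and normalizing. If $Sv_k=0$, set $v_{2k}=v_k$.
3. Let $\hat v$ be the $v_k$ that maximizes $\sqrt{(v_k'Sv_k)_+}-\delta_k$.

The matrix $S$ need not be formed, so the cost is $O(nT\log T)$. Only the bound $\sigma^2$ has to be known.

**Theorem 3:** *Let Assumptions 1, 2', and 3 hold, and suppose that $x^4P(|\xi_1|>x)/\log x\to\infty$. Then for every $d>0$ there is $r>0$ such that $P(Q^2(\hat v)\ge r)\to1$, uniformly in $L$ and $\Sigma$.*

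By Theorem 1, the tail condition cannot be relaxed to a positive finite limit. Note that $\Sigma$ may absorb further factors that are Gaussian white noise. Hence $\hat v$ finds a heavy-tailed factor even when it is much weaker than they are.

Our last theorem measures how much can be learned about a very weak factor.

**Theorem 4:** *Let Assumptions 1, 2, and 3 hold. Suppose that $\sum_h\rho_h^2<\infty$ and $P(|\xi_1|>x)\asymp x^{-\alpha}$ as $x\to\infty$, where $2<\alpha<4$. Then*

$$\mathcal R(d)\asymp\left(\frac{d^2}{\log(1/d)}\right)^{\frac{\alpha-2}{4-\alpha}}\quad\text{as }d\to0,$$

*with constants that depend on $c$, $\sigma^2$, and the factor process. The estimator $\hat v$ attains this order.*

For $\alpha=3$, the order is $d^2/\log(1/d)$, in a range where (1) is zero.

## 3 Econometric implications

The first Monte Carlo experiment of Onatski (2006) uses an AR(1) factor with coefficient $0.5$. For that factor $\sum_h\rho_h^2=5/3$, so with Gaussian innovations $0<d_*\le\sqrt{3/5}\,\sqrt c\sigma^2$. For fractional Gaussian noise with Hurst exponent $H$, Theorem 1 shows that a threshold exists exactly when $H<3/4$.

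Although $\hat v$ is concentrated on extreme dates, it leads to an index that is informative at ordinary dates as well.

**Proposition 1:** *Let Assumption 2 and the conditions of Theorem 3 hold. For every $d>0$ there is a randomized estimator, computable in $O(nT\log T)$ operations, of the form*

$$\tilde F=\theta F+\sigma Z.\tag{5}$$

*Here $Z\sim N(0,I_T)$ is independent of $(\theta,F)$, and $|\theta|$ exceeds a positive constant with probability tending to one.*

A diffusion index regression on $\tilde F$ alone captures the share $\theta^2/(\theta^2+\sigma^2)+o_p(1)$ of the variation due to the factor. Below $\sqrt c\sigma^2$, the corresponding share for the first principal component tends to zero.

The same mechanism works under conditional heteroskedasticity. It also works when the unusually large entries are loadings.

**Proposition 2:**

*i) Theorem 3 and Proposition 1 remain true if their conditions on the factor are replaced by the following. The process $F_t$ is strictly stationary and strongly mixing at a geometric rate, $EF_t^2=1$, and $P(|F_t|>x)\ge x^{-\alpha}$ for some $\alpha<4$ and all large $x$.*

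*ii) Let Assumptions 1, 2, and 3 hold. Suppose that, for some $\kappa>0$ and $\alpha\in(2,4)$, the $k$-th largest $|L_i|$ is at least $\kappa n^{-1/2}(n/k)^{1/\alpha}$ for all $k\le\kappa n$. Then an estimator with the properties stated in Proposition 1 exists.*

Part i) covers a Gaussian GARCH(1,1) factor whose ARCH and GARCH coefficients satisfy $\alpha_1+\beta_1<1<(\alpha_1+\beta_1)^2+2\alpha_1^2$. Basrak, Davis and Mikosch (2002) establish the required tail and mixing properties. An example is $\alpha_1=0.15$, $\beta_1=0.84$.

## 4 The proofs

We rescale so that $\sigma=1$, and shift the index of the innovations so that $a_0\ne0$. Let $\Gamma_T=EFF'$, $A=(a_{t-j})_{1\le t,j\le T}$, and $\xi=(\xi_1,\dots,\xi_T)'$. Then

$$AA'\preceq\Gamma_T,\qquad\frac{|\Gamma_T|^2}T\uparrow\sum_h\rho_h^2,\qquad\frac{E|F-A\xi|^2}T=\sum_ja_j^2\min\left(1,\frac{|j|}T\right)\to0.\tag{6}$$

Throughout, $Z$ denotes independent standard Gaussian noise of the appropriate dimension, and $\psi(x)=x-\log(1+x)$. For a random vector or matrix $U$ with $\|U\|_2^2=E|U|^2<\infty$, let $\mathcal K(U)$ be the Kullback–Leibler divergence of the law of $U+Z$ from that of $Z$. We write $I$ for mutual information and use three standard facts:

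$$\mathcal K(U)=\tfrac12E|U|^2-I(U;U+Z),\tag{7}$$

$$\mathrm{KL}(Y\,\|\,N(0,I))=\tfrac12\operatorname{tr}\psi(H)+\mathrm{KL}(Y\,\|\,N(0,I+H))\quad\text{if }EYY'=I+H,\ H\succeq0,\tag{8}$$

$$\frac{d}{ds}\mathcal K(\sqrt sU)=\tfrac12E\left|E(U\mid\sqrt sU+Z)\right|^2.\tag{9}$$

Identity (9) is due to Guo, Shamai and Verdú (2005). Its right side is nondecreasing, so $\mathcal K(\sqrt sU)$ is convex in $s$.

Divergence from a product measure is superadditive. By stationarity, we may therefore define

$$D(s)=\lim_T\frac{\mathcal K(\sqrt sF)}T=\sup_T\frac{\mathcal K(\sqrt sF)}T\le\frac s2.\tag{10}$$

### 4.1 Proof of Theorem 1

The argument has three parts:

*a) Show that $d_*>0$ exactly when $D(s)=O(s^2)$ as $s\to0$.*

*b) Deduce (3) from $D(s)=O(s^2)$.*

*c) Deduce $D(s)=O(s^2)$ from (3).*

For a), let $\ell$ be uniform on the unit sphere of $\mathbb R^n$ and independent of $F$. Put $K_T(d)=\mathcal K(\sqrt d\,\ell F')/T$.

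**Lemma 1:** *$K_T(d)\to K(d):=\sup_{0\le q<1}\{D(dq)-\frac c2\psi(-q)\}$.*

**Lemma 2:** *For all $d,\delta>0$,*

$$K(d+\delta)\ge\frac c2\,\psi\!\left(\frac{\delta\mathcal R(d)}c\right)\qquad\text{and}\qquad\mathcal R(d)\ge\left(\frac{2K(d)}d\right)^2.$$

By (9), $K$ is nondecreasing and Lipschitz, and $K(0)=0$. Lemma 2 thus gives $d_*=\sup\{d\ge0:K(d)=0\}$. Hence

$$d\le d_*\quad\Longleftrightarrow\quad D(dq)\le\frac c2\psi(-q)=\frac c2\sum_{j\ge2}\frac{q^j}j\ \ \text{ for all }q\in[0,1).\tag{11}$$

If $d_*>0$, then (11) implies $D(s)=O(s^2)$. Conversely, if $D(s)=O(s^2)$, then (10) gives $D(s)\le Cs^2$ for all $s$, and (11) holds with $d^2=c/(4C)$. This proves a).

Part b) follows from the next lemma with $m=2$.

**Lemma 3:** *i) $\liminf_{s\to0}D(s)/s^2\ge\frac14\sum_h\rho_h^2$.*

*ii) Let $m\in\{2,3\}$. If $D(s)\le\frac12\psi(s)+O(s^m)$ as $s\to0$, then $P(|\xi_1|>x)=O(x^{-2m}\log^{m-1}x)$.*

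For c), suppose that $E|\xi_1|^{2+\gamma}<\infty$ for some $\gamma\in(0,1]$. For $0<r<1$, define

$$\tau(r)=\frac\gamma{10}\sqrt{\log(1/r)},\qquad\eta(r)=rE\left[\xi_1^2;\ \sqrt r|\xi_1|>\tau(r)\right],$$

and let $\eta(0)=0$. The function $\eta$ is nondecreasing.

**Lemma 4:** *There is $r_0>0$, depending only on $\gamma$ and the law of $\xi_1$, such that every matrix $B$ whose columns $b_1,\dots,b_T$ satisfy $|b_j|^2\le r_0$ obeys*

$$\mathcal K(B\xi)\le4|B'B|^2+2\sum_j\eta(|b_j|^2).$$

To pass from $A\xi$ to $F$, we use a continuity property of the kind studied by Wu and Verdú (2012). The Appendix gives a short proof of the following form:

$$|\mathcal K(U)-\mathcal K(V)|\le\|U-V\|_2\left(\|U\|_2+\|V\|_2\right).\tag{12}$$

By (6) and (12), $D(s)=\lim_T\mathcal K(\sqrt sA\xi)/T$. The columns of $A$ have length at most one, and $|A'A|\le|\Gamma_T|$. Lemma 4 therefore gives

$$D(s)\le4s^2\sum_h\rho_h^2+2\eta(s),\qquad s\le r_0.\tag{13}$$

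Suppose that $P(|\xi_1|>x)=O(x^{-\alpha}\log^\beta x)$, with $\alpha>2$ and $\beta\ge0$. Integration by parts gives $E[\xi_1^2;|\xi_1|>x]=O(x^{2-\alpha}\log^\beta x)$, and so

$$\eta(s)=O\left(s^{\alpha/2}\log^{\beta+1-\alpha/2}(1/s)\right).\tag{14}$$

Under (3), we may take $\gamma=1$ and $(\alpha,\beta)=(4,1)$. Then $\eta(s)=O(s^2)$, and (13) proves c). □

### 4.2 Proof of Theorem 2

Divide the inequality in (11) by $q^2$, let $q\to0$, and apply Lemma 3 i). This gives the stated upper bound. In particular, $d_*\le\sqrt c$.

If $d_*=\sqrt c$ for some $c$, then (11) gives $D(s)\le s^2/4+O(s^3)$. Since $\psi(s)/2=s^2/4+O(s^3)$, Lemma 3 with $m=3$ yields (4). The converse needs one more estimate.

**Lemma 5:** *If $E\xi_1^4<\infty$ and $\gamma=1$, then $\mathcal K(\sqrt r\xi_1)\le r^2/4+O(r^3)+\eta(r)/2$ as $r\to0$.*

Assume (4). Then $AA'\preceq I$, and $\sqrt sA\xi+Z$ has the law of $A(\sqrt s\xi+Z_1)+(I-AA')^{1/2}Z_2$. The data processing inequality gives $D(s)\le\mathcal K(\sqrt s\xi_1)$.

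Now use Lemma 5, (14) with $(\alpha,\beta)=(6,2)$, and (10). We obtain $D(s)\le s^2/4+Cs^3$ for all $s$, where $C$ does not depend on $c$. Hence (11) holds at $d=\sqrt c$ whenever $C\sqrt c\le1/6$. □

### 4.3 Proof of Theorem 3

**Lemma 6:** *Let $X=\ell\phi'+\varepsilon$ with $n/T\to c$ and $\varepsilon$ as in Assumption 2'. Suppose that $(\ell,\phi)$ is independent of $\varepsilon$, $|\ell|=1$, and $|\phi|^2=O_p(T)$. Let $m_k^2$ be the sum of the $k$ largest $\phi_t^2$. With probability tending to one, uniformly in $\ell$ and $\Sigma$, the following holds for every dyadic $k_0\le T$: if $m_k\ge20\delta_k$ for all dyadic $k\le k_0$, then $|\hat v'\phi|\ge m_{k_0}/3$.*

We apply the lemma with $\phi=\sqrt dF$. Let $C_0=12800(2+\sqrt c)$ and

$$x(p)=\left(\frac{C_0}d\right)^{1/2}\left(\frac{\log(e/p)}p\right)^{1/4},\qquad0<p\le1.$$

Let $\mathcal E(p_0)$ be the event that, for every dyadic $k\le p_0T$, at least $k$ of the $|F_t|$ exceed $x(k/T)$. On this event, for large $T$ and all such $k$,

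$$m_k^2\ge C_0\sqrt{T\lambda_k}\ge400\delta_k^2.$$

Take the dyadic $k_0\in(p_0T/2,p_0T]$. If $P(\mathcal E(p_0))\to1$, Lemma 6 gives

$$Q^2(\hat v)\ge d^{-1}\sqrt{p_0\log(e/p_0)}\quad\text{with probability tending to one}.\tag{15}$$

**Lemma 7:** *Let $\pi(p)=P(|a_0\xi_1|>2x(p))$. Suppose that $\pi(p)/p\to\infty$ as $p\to0$, and that $x(p)\ge2$ and $\pi(p)\ge4p$ for all $p\le p_0$. Then $P(\mathcal E(p_0))\to1$.*

For fixed $d$, we have $x(p)^{-4}\log x(p)\asymp p$ as $p\to0$. The tail condition of Theorem 3 therefore implies $\pi(p)/p\to\infty$. Lemma 7 applies for some $p_0>0$, and (15) finishes the proof. □

### 4.4 Proof of Theorem 4

Put $w=d^2/\log(1/d)$. In this proof $d$ is small, and the constants do not depend on it.

We begin with the upper bound. Take $\gamma=(\alpha-2)/2$. By (13) and (14), for $q\in[0,1)$,

$$D(2dq)\le C(dq)^{\alpha/2}\log^{1-\alpha/2}(1/d)=Cd^{(4-\alpha)/2}w^{(\alpha-2)/2}q^{\alpha/2}.$$

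Subtracting $cq^2/4$ and maximizing over $q$, we get from Lemma 1

$$K(2d)\le Cd^2w^{2(\alpha-2)/(4-\alpha)}.$$

On the other hand, $\mathcal R(d)\le1$ and $\psi(x)\ge x^2/4$ on $[0,1]$. Lemma 2 with $\delta=d$ thus gives $K(2d)\ge d^2\mathcal R(d)^2/(8c)$. Comparing the two estimates proves the upper bound.

For the lower bound, note that $x(p)\ge(C_0/d)^{1/2}$ is large for all $p\le1$. Hence, for some $c_1>0$,

$$\frac{\pi(p)}p\ge c_1d^{\alpha/2}p^{-(4-\alpha)/4}\log^{-\alpha/4}(e/p).$$

The right side diverges as $p\to0$. It is decreasing on an interval $(0,p_1]$ that depends only on $\alpha$.

Set $p_0=\kappa w^{\alpha/(4-\alpha)}$. As $d\to0$, we have $\log(e/p_0)\sim\frac{2\alpha}{4-\alpha}\log(1/d)$. The right side at $p_0$ therefore converges to a positive constant times $\kappa^{-(4-\alpha)/4}$, which exceeds $4$ for a small fixed $\kappa$. Lemma 7 applies, and the bound in (15) is of order

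$$\sqrt{p_0/w}\asymp w^{(\alpha-2)/(4-\alpha)}.\qquad\square$$

### 4.5 Proof of Corollary 1

Let $M_{jl}=\sum_{t=1}^Ta_{t-j}a_{t-l}$ for $j,l\in\mathbb Z$. Then $|M|=|\Gamma_T|$, $0\le M_{jj}\le1$, and $\sum_jM_{jj}=T$. By (6), $\sum_{j=1}^TM_{jj}=T-o(T)$, so that $\sum_jM_{jj}^2=T-o(T)$. We have

$$F'F-T=\sum_jM_{jj}(\xi_j^2-1)+\sum_{j\ne l}M_{jl}\xi_j\xi_l.\tag{16}$$

If $E\xi_1^4<\infty$ and $\sum_h\rho_h^2<\infty$, both sums have variance $O(T)$. By Theorem 1, it remains to show that $F'F-T=O_p(\sqrt T)$ implies these two conditions.

By considering a random subset of $\mathbb Z$, we can find $J$ such that

$$b^2:=\sum_{j\in J,\,l\notin J}M_{jl}^2\ge\frac14\sum_{j\ne l}M_{jl}^2.$$

Replace the innovations in $J$, those outside $J$, or both by independent copies $\xi_j^*$, and take the double difference of $F'F$. With $\zeta_j=\xi_j-\xi_j^*$, this shows that

$$W=\sum_{j\in J,\,l\notin J}M_{jl}\zeta_j\zeta_l=O_p(\sqrt T).$$

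Here $EW^2=4b^2$. Write the symmetric variables $\zeta_j$ as independent random signs times $|\zeta_j|$. Jensen's inequality given the signs, followed by the Khintchine inequality for a Rademacher chaos of order two, gives $E|W|\ge(E|\zeta_1|)^2b/9$. By the Paley–Zygmund inequality, $b=O(\sqrt T)$. Thus $|\Gamma_T|^2=O(T)$, and $\sum_h\rho_h^2<\infty$.

The first sum in (16) is then $O_p(\sqrt T)$. So is $\sum_jM_{jj}\omega_j$, where $\omega_j=\xi_j^2-\xi_j^{*2}$. Let $\bar\omega_j=\omega_j1\{|\omega_j|\le N\}$. By symmetry, $2\bar\omega_j-\omega_j$ has the law of $\omega_j$, and therefore

$$P\left(\Big|\sum_jM_{jj}\bar\omega_j\Big|>x\right)\le2P\left(\Big|\sum_jM_{jj}\omega_j\Big|>x\right).$$

Also, $T^{-1/2}\sum_jM_{jj}\bar\omega_j$ converges in distribution to $N(0,E\bar\omega_1^2)$. It follows that $E\bar\omega_1^2$ is bounded in $N$, so $E\xi_1^4<\infty$. □

### 4.6 Proof of Propositions 1 and 2

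We use the standard device of splitting Gaussian data. Generate two independent copies of $\varepsilon$. Mix $X$ with them by a $3\times3$ orthogonal matrix whose first column is $(1,1,1)'/\sqrt3$. This gives panels $X_i=LF'/\sqrt3+\varepsilon_i$, $i=1,2,3$, with independent noise.

Compute $\hat v$ from $X_1$, and let $\hat u=X_2\hat v/|X_2\hat v|$. Then

$$|L'X_2\hat v|\ge\frac{d|F'\hat v|}{\sqrt3}-O_p(1),\qquad|X_2\hat v|\le\left(\sqrt d+\sqrt c+o_p(1)\right)\sqrt T.$$

By Theorem 3, $|\hat u'L|$ exceeds a positive constant with probability tending to one. The vector $\tilde F=X_3'\hat u$ satisfies (5) with $\theta=\hat u'L/\sqrt3$. This proves Proposition 1.

For Proposition 2 i), only Lemma 7 has to be replaced. Redefine $\pi(p)=P(|F_1|>x(p))$. There are $p_0>0$ and $\beta<1$ such that $\pi(p)\ge2p$ for $p\le p_0$, and $\pi(p)\ge T^{-\beta}$ for $p\ge1/T$ and large $T$. The number of exceedances of $x(p)$ has mean $T\pi(p)$ and variance at most

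$$T\sum_h\min\{\pi(p),Ce^{-|h|/C}\}=O(T\pi(p)\log T).$$

Chebyshev's inequality and a union bound over dyadic $k$ give $1-P(\mathcal E(p_0))=O(T^{\beta-1}\log^2T)$.

For ii), obtain $\hat u$ by running the estimator on $X_1'$, with $n$ and $T$ exchanged. Lemma 6 applies with $\ell=F/|F|$ and $\phi=|F|L/\sqrt3$. For $p=k/n\le\kappa$,

$$m_k^2\ge\tfrac13\kappa^2|F|^2p^{1-2/\alpha},\qquad\delta_k^2\le CT\sqrt{p\log(e/p)}.$$

Since $1-2/\alpha<1/2$, with probability tending to one we have $m_k\ge20\delta_k$ for all $p$ below a positive constant. Thus $|\hat u'L|$ is bounded away from zero, and we again take $\tilde F=X_3'\hat u$. □

## 5 Conclusion

The principal components threshold is the same for all linear factors with unit variance. The threshold for arbitrary estimators is not. It can agree with the principal components threshold only under (4), and it is positive only under (3). When the tail index is below four, arbitrarily weak factors can be estimated with positive correlation in nearly linear time.

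The results have limits. They are asymptotic, and the constants in our estimator are conservative. Theorem 3 requires $x^4P(|\xi_1|>x)/\log x$ to diverge. If (3) fails only along a sequence of values of $x$, or only through long memory, our proof that $d_*=0$ uses a posterior draw, which we do not know how to compute efficiently in general. We also do not treat the separation of several heavy-tailed factors.

## 6 Appendix

**Proof of (12):**

Let $\mathcal I(U)=I(U;U+Z)$ and $\Delta=U-V$. Split $Z$ into independent parts with variances $1-\lambda$ and $\lambda$, and add them to $V$ and $\Delta$ separately. By data processing, subadditivity over independent channels, and concavity of $s\mapsto\mathcal I(\sqrt sV)$,

$$\mathcal I(U)\le\mathcal I\left(\frac V{\sqrt{1-\lambda}}\right)+\mathcal I\left(\frac\Delta{\sqrt\lambda}\right)\le\frac{\mathcal I(V)}{1-\lambda}+\frac{\|\Delta\|_2^2}{2\lambda}.$$

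Minimizing over $\lambda\in(0,1)$ gives $\sqrt{\mathcal I(U)}\le\sqrt{\mathcal I(V)}+\|\Delta\|_2/\sqrt2$. The same holds with $U$ and $V$ exchanged. Since $\mathcal I(U)\le\|U\|_2^2/2$, we get

$$|\mathcal I(U)-\mathcal I(V)|\le\tfrac12\|\Delta\|_2(\|U\|_2+\|V\|_2).$$

The first terms in (7) differ by at most the same amount. □

**Proof of Lemma 1:**

We use Theorem 2.1 and Remark 2.3 of Chen (2022), numbered as in the arXiv version. After rescaling, they state the following.

*Let $\ell\in\mathbb R^n$ and $G\in\mathbb R^T$ be independent, with $|\ell|\le1$, $|G|\le C\sqrt T$, and $n/T\to c$. Let $T\Phi_T(d,r,s)$ be the log-likelihood ratio against pure noise of the observations*

$$\sqrt d\,\ell G'+\varepsilon,\qquad\sqrt{rn}\,\ell+Z_1,\qquad\sqrt sG+Z_2,$$

*evaluated at these observations. Suppose that $E\Phi_T(0,r,s)\to D_1(r)+D_2(s)$ pointwise, and that $E\sup|\Phi_T-E\Phi_T|^2\to0$, with the supremum over any compact subset of $[0,\infty)^3$. Then*

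$$E\Phi_T(d,0,0)\to\sup_{q,p\ge0}\ \inf_{r,s\ge0}\left\{D_1(r)+D_2(s)-\frac{crq}2-\frac{sp}2+\frac{dqp}2\right\}.\tag{17}$$

Let $\ell$ be uniform on the sphere. Suppose first that $G$ consists of i.i.d. bounded blocks of a fixed length, the last of which may be incomplete.

To verify the first hypothesis, write $\ell=g/|g|$ with $g$ standard Gaussian. Comparing $\sqrt n\ell$ with $g$ in (12) gives $D_1(r)=\frac c2\psi(r)$. The limit $D_2(s)=\lim_T\mathcal K(\sqrt sG)/T$ exists because the blocks are i.i.d.

To verify the second, note that $T\Phi_T=\log\int e^{H(x,y)}\,dP_\ell(x)\,dP_G(y)$, where

$$H=\sqrt d\,x'\varepsilon y+d(x'\ell)(y'G)-\tfrac d2|y|^2+\sqrt{rn}\,x'Z_1+rn\,x'\ell-\tfrac{rn}2+\sqrt s\,y'Z_2+s\,y'G-\tfrac s2|y|^2.$$

By rotation invariance, we may fix the true $\ell$. On compact parameter sets, $T\Phi_T$ is $O(\sqrt T)$-Lipschitz in the Gaussian variables, and it changes by $O(1)$ when one block of $G$ is replaced. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}\Phi_T=O(1/T)$.

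Moreover, $\Phi_T$ is Lipschitz in $(\sqrt d,\sqrt r,\sqrt s)$ with constant $C(1+(\|\varepsilon\|+|Z_1|+|Z_2|)/\sqrt T)$, which is bounded in $L^2$. Approximation by a finite grid makes the concentration uniform.

In (17), the infimum over $r$ equals $-\frac c2\psi(-q)$ for $q<1$ and $-\infty$ otherwise. As $D_2$ is convex, continuous, and nondecreasing, the optimization over $s$ and $p$ returns $D_2(dq)$. This proves the lemma with $G$ in place of $F$.

Finally, cut time into blocks of length $m$, and let $B(t)$ be the block that contains $t$. Set

$$G_t=\sum_{j\in B(t)}a_{t-j}\xi_j1\{|\xi_j|\le N\}.$$

By (6), $\limsup_TE|F-G|^2/T$ is arbitrarily small when first $m$ and then $N$ is taken large. By (12), replacing $F$ by $G$ then changes $K_T(d)$ arbitrarily little for large $T$. The same is true of $D(dq)$, uniformly in $q\le1$. □

**Proof of Lemma 2:**

Consider the panels $X_1=\sqrt d\,\ell F'+\varepsilon_1$ and $X_2=\sqrt\delta\,\ell F'+\varepsilon_2$, with independent noise. A rotation of the pair shows that its divergence from pure noise is $TK_T(d+\delta)$.

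Let $v$ be any estimator based on $X_1$, and let $Y=X_2v$. Under pure noise, $Y\sim N(0,I_n)$. Under the model, $EYY'=I+H$ with $H\succeq0$ and $\operatorname{tr}H=\delta TEQ^2(v)$. Data processing, (8), and convexity of $\psi$ give

$$TK_T(d+\delta)\ge\frac n2\,\psi\!\left(\frac{\delta T}nEQ^2(v)\right).$$

The expectation averages over $\ell$, so it is at least the infimum over $L$. The first inequality follows.

For the second, draw $(\ell^*,F^*)$ from the posterior given $X_1$. Let $v=F^*/|F^*|$, or a fixed unit vector if $F^*=0$. By convexity, (9), and the Cauchy–Schwarz inequality,

$$\frac{2K_T(d)}d\le2K_T'(d)=\frac1TE\left[(\ell'\ell^*)(F'F^*)\right]\le\frac1TE\left[|F^*|\,|v'F|\right]\le\left(EQ^2(v)\right)^{1/2}.$$

The posterior law of $F$ depends on the data only through $X_1'X_1$. The joint law of $(X_1'X_1,F)$ given $\ell$ does not depend on $\ell$. Hence $EQ^2(v)$ is the same for every $L$ with $L'L=d$. □

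**Proof of Lemma 3:**

For each fixed $T$, (8) and (10) give $D(s)\ge\operatorname{tr}\psi(s\Gamma_T)/(2T)$. Thus $\liminf_{s\to0}D(s)/s^2\ge|\Gamma_T|^2/(4T)$, and i) follows from (6).

For ii), let $Y=\sqrt sF_1+Z$. The same two formulae give

$$D(s)-\tfrac12\psi(s)\ge\mathrm{KL}(Y\,\|\,N(0,1+s)).$$

Let $x$ be large, $p=P(|F_1|>x)$, and $s=32x^{-2}\log x\le1$. We claim that $p=O(x^{-2m}\log^{m-1}x)$, and we may assume that $p\ge x^{-6}$.

The event $|Y|>\sqrt sx$ has probability $a\ge p/2$. Under $N(0,1+s)$, its probability is $b\le2x^{-8}$. By data processing, the divergence is at least

$$a\log\frac a{eb}\ge\frac p2\log\frac{x^2}{4e}\ge\frac p2\log x.$$

Hence $p=O(s^m/\log x)$, which is the claim.

Finally, $F_1-a_0\xi_1$ is independent of $\xi_1$ and has variance at most one. So $P(|F_1|>x)\ge\frac34P(|a_0\xi_1|>x+2)$, and the bound carries over to $\xi_1$. □

**Proof of Lemma 4:**

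We first prove a scalar inequality. Let $U=\sqrt r\xi_1$, let $V$ be independent of $U$ with mean zero and variance $\nu$, and let $Y=U+V+Z$. We claim that, for all $r\le r_0$ and all such $V$,

$$I(U;Y)\ge\frac r2-4r(r+\nu)-2\eta(r).\tag{18}$$

The right side is negative if $\nu>1$, so assume $\nu\le1$. In what follows, "small $r$" depends only on $\gamma$ and the law of $\xi_1$.

Write $\tau=\tau(r)$, $\eta=\eta(r)$, and $M=3\sqrt{\log(1/r)}$. Let $\bar U=U1\{|U|\le\tau\}$, and let $\langle y\rangle$ be the point of $[-M,M]$ nearest to $y$. For small $r$ we have $\tau\ge1$, and

$$E\bar U^2=r-\eta,\qquad|E\bar U|\le\eta\le Cr^{1+\gamma/2},\qquad E|\bar U|^3\le C\tau r^{1+\gamma/2}.$$

The Donsker–Varadhan formula implies $\mathrm{KL}(P_1\|P_0)\ge\int h\,dP_1-\int(e^h-1)\,dP_0$ for bounded $h$. Apply this to the joint law of $(U,Y)$ and the product of its marginals, with $h=\bar U\langle Y\rangle-\bar U^2/2$. We get

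$$I(U;Y)\ge E\left(\bar U\langle Y\rangle-\tfrac12\bar U^2\right)-\left(E\Lambda(\langle Y\rangle)-1\right),\qquad\Lambda(y)=Ee^{\bar Uy-\bar U^2/2}.\tag{19}$$

*The first term of (19).* Put $N=V+Z$. Since $\langle\cdot\rangle$ is nondecreasing,

$$\bar U\langle Y\rangle=\bar U\langle\bar U+N\rangle\ge\bar U\langle N\rangle+\bar U^2\,1\{|N|\le M-\tau\}.$$

Here $N$ is independent of $\bar U$, and $E|N|\le\sqrt2$. For small $r$,

$$P(|N|>M-\tau)\le P(|V|>1)+P(|Z|>M-\tau-1)\le\nu+r.$$

So the first term is at least $r/2-r(r+\nu)-2\eta$.

*The second term of (19).* Define $g$ by

$$\Lambda(y)=1+\tfrac12(r-\eta)(y^2-1)+g(y).$$

For $|u|\le\tau$ and $|y|\le M$, the third derivative of $e^{uy-u^2/2}$ in $u$ is bounded by $CM^3e^{\tau M}=CM^3r^{-3\gamma/10}$. By Taylor's formula, for small $r$,

$$\sup_{|y|\le M}|g(y)|\le M\eta+CM^4r^{1+\gamma/5}\le r.$$

In particular, $\Lambda\le2$ on $[-M,M]$.

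Let $\chi(x)=Eg(\langle x+Z\rangle)$. Differentiating the Gaussian density gives $|\chi''|\le rE|Z^2-1|\le2r$. Since $U+V$ has mean zero,

$$Eg(\langle Y\rangle)=E\chi(U+V)\le\chi(0)+r(r+\nu).$$

Also, $\Lambda>0$ and $E\Lambda(Z)=1$. Hence, for small $r$,

$$\chi(0)=E\Lambda(\langle Z\rangle)-1+\tfrac12(r-\eta)\left(1-E\langle Z\rangle^2\right)\le2P(|Z|>M)+rE[Z^2;|Z|>M]\le r^2.$$

Together with $E\langle Y\rangle^2-1\le r+\nu$, these bounds give $E\Lambda(\langle Y\rangle)-1\le3r(r+\nu)$. This proves (18).

*The vector case.* Discard the zero columns of $B$. Independence of the $\xi_j$ and data processing give

$$I(B\xi;B\xi+Z)=I(\xi;B\xi+Z)\ge\sum_jI(\xi_j;Y_j),\qquad Y_j=\frac{b_j'(B\xi+Z)}{|b_j|}.$$

Each $Y_j$ has the form treated in (18), with $r_j=|b_j|^2$ and $\nu_j=\sum_{l\ne j}(b_j'b_l)^2/|b_j|^2$. We have $\sum_jr_j=E|B\xi|^2$ and $\sum_jr_j(r_j+\nu_j)=|B'B|^2$. The lemma now follows from (7). □

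**Proof of Lemma 5:**

Let $\tilde U$ have the law of $U=\sqrt r\xi_1$ conditioned on $|U|\le\tau(r)$. Convexity of the divergence and (7) give $\mathcal K(U)\le\mathcal K(\tilde U)+\eta(r)/2$. The moments $\mu_j=E\tilde U^j$ satisfy

$$|\mu_1|=O(r^2),\qquad\mu_2\le r,\qquad|\mu_3|=O(r^{3/2}),\qquad|\mu_j|\le Cr^2\tau^{j-4}\ \ (j\ge4).$$

In particular, $\sum_{j\ge4}2^j\mu_j^2/j!\le Cr^4e^{2\tau^2}=O(r^3)$.

The density of $\tilde U+Z$ relative to $N(0,1)$ is $1+f$, where $f=\sum_{j\ge1}\mu_jHe_j/j!$ and the $He_j$ are the Hermite polynomials. Orthogonality and the hypercontractive inequality of Nelson (1973) give

$$Ef(Z)^2=\sum_{j\ge1}\frac{\mu_j^2}{j!}\le\frac{r^2}2+O(r^3),\qquad E|f(Z)|^3\le\Big(\sum_{j\ge1}\frac{2^j\mu_j^2}{j!}\Big)^{3/2}=O(r^3).$$

It remains to use $Ef(Z)=0$ and the inequality $(1+f)\log(1+f)\le f+f^2/2+|f|^3/2$, valid for $f\ge-1$. □

**Proof of Lemma 6:**

Write $S=\phi\phi'+\phi z'+z\phi'+N$, where $z=\varepsilon'\ell$ and $N=\varepsilon'\varepsilon-T^{-1}\operatorname{tr}(X'X)I$. Given $(\ell,\phi)$, the entries of $z$ are i.i.d. centered Gaussian with variance at most one. A variance calculation shows that $T^{-1}\operatorname{tr}X'X-\operatorname{tr}\Sigma=O_p(1)$.

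Note that $\max(k,\log T)\le\lambda_k\le T$ and $\binom Tk\le e^{\lambda_k}$. For a fixed unit vector $u$, Lemma 1 of Laurent and Massart (2000) gives

$$P\left(\left||\varepsilon u|^2-\operatorname{tr}\Sigma\right|>2\sqrt{nx}+2x\right)\le2e^{-x}.$$

For each union of two sets of $k$ dates, take a $1/4$-net of the unit vectors supported on it. These nets have at most $e^{2\lambda_k}9^{2k}\le e^{7\lambda_k}$ points in total. Set $x=8\lambda_k$. Except with probability $2/T$, all the corresponding principal submatrices of $\varepsilon'\varepsilon-(\operatorname{tr}\Sigma)I$ then have norm at most $12\sqrt{n\lambda_k}+32\lambda_k$. Similarly, except with probability $1/T$, every sum of $k$ of the $z_t^2$ is at most $8\lambda_k$.

Thus, with probability tending to one, $|u'Nv|\le\delta_k^2$ and $|u'z|\le\delta_k$ for all dyadic $k$ and all unit vectors $u,v$ with at most $k$ nonzero entries. For such vectors,

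$$|u'Sv-(u'\phi)(v'\phi)|\le\delta_k\left(|u'\phi|+|v'\phi|\right)+\delta_k^2.\tag{20}$$

The rest of the proof is deterministic. We show by induction that $|v_k'\phi|\ge m_k/2$ for dyadic $k\le k_0$. Write $a=|v_k'\phi|$, $m=m_k$, and $\delta=\delta_k\le m/20$.

For $k=1$, (20) gives

$$(a+\delta)^2\ge\max_tS_{tt}\ge m^2-2\delta m-\delta^2\ge0.89m^2,$$

so $a\ge m/2$.

For $k>1$, let $b=|v_{k/2}'\phi|$. Since $m_k\le\sqrt2m_{k/2}$, the induction hypothesis gives $b\ge m/3$, and hence $\delta\le0.15b$. The vector $v_k$ maximizes $|u'Sv_{k/2}|$ over unit vectors $u$ with at most $k$ nonzero entries. One such $u$ has $u'\phi=m$. Applying (20) to both vectors gives

$$1.15b(a+\delta)\ge(a+\delta)(b+\delta)\ge mb-\delta(m+b)-\delta^2\ge0.79mb.$$

Again $a\ge m/2$, which completes the induction.

For every dyadic $k\le T$, (20) shows that the score $\sqrt{(v_k'Sv_k)_+}-\delta_k$ is at most $|v_k'\phi|$. At $k=k_0$ we have $\delta\le a/10$, so the score is at least $(\sqrt{0.79}-0.1)a\ge m_{k_0}/3$. The selected vector therefore satisfies $|\hat v'\phi|\ge m_{k_0}/3$. □

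**Proof of Lemma 7:**

Let $p=k/T\le p_0$. Let $N_1$ count the dates $t\le T$ with $|a_0\xi_t|>2x(p)$. Let $N_2$ count those among them for which also $|F_t-a_0\xi_t|>x(p)$.

The variable $N_1$ is binomial with mean $T\pi(p)$. Since $\xi_t$ and $F_t-a_0\xi_t$ are independent, $EN_2\le T\pi(p)/x(p)^2$. Therefore

$$P\left(N_1<\tfrac12T\pi(p)\right)+P\left(N_2>\tfrac14T\pi(p)\right)\le\frac4k\cdot\frac p{\pi(p)}+\frac4{x(p)^2}.$$

Outside these two events, at least $N_1-N_2\ge T\pi(p)/4\ge k$ dates have $|F_t|>x(p)$.

Fix $\theta\in(0,p_0)$. Summed over dyadic $k\le\theta T$, the displayed bound is at most

$$8\sup_{p\le\theta}\frac p{\pi(p)}+O(\sqrt\theta),$$

uniformly in $T$.

For $\theta<p\le p_0$, we have $P(|F_1|>x(p))\ge\frac34\pi(p)\ge p+2\theta$. By the ergodic theorem, the empirical distribution function of the $|F_t|$ converges uniformly. So the required counts hold for all $k\in(\theta T,p_0T]$ with probability tending to one. Letting $T\to\infty$ and then $\theta\to0$ completes the proof. □

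## References

[1] Baik, J., G. Ben Arous, and S. Péché (2005) "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices", Annals of Probability 33, 1643–1697.

[2] Basrak, B., R. Davis, and T. Mikosch (2002) "Regular variation of GARCH processes", Stochastic Processes and their Applications 99, 95–115.

[3] Benaych-Georges, F., and R. Nadakuditi (2012) "The singular values and vectors of low rank perturbations of large rectangular random matrices", Journal of Multivariate Analysis 111, 120–135.

[4] Bobkov, S., G. Chistyakov, and F. Götze (2013) "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem", Annals of Probability 41, 2479–2512.

[5] Chen, H.-B. (2022) "Hamilton–Jacobi equations for nonsymmetric matrix inference", Annals of Applied Probability 32; arXiv:2006.05328.

[6] Gabaix, X. (2009) "Power laws in economics and finance", Annual Review of Economics 1, 255–294.

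[7] Guo, D., S. Shamai, and S. Verdú (2005) "Mutual information and minimum mean-square error in Gaussian channels", IEEE Transactions on Information Theory 51, 1261–1282.

[8] Guo, D., Y. Wu, S. Shamai, and S. Verdú (2011) "Estimation in Gaussian noise: properties of the minimum mean-square error", IEEE Transactions on Information Theory 57, 2371–2385.

[9] Laurent, B., and P. Massart (2000) "Adaptive estimation of a quadratic functional by model selection", Annals of Statistics 28, 1302–1338.

[10] Lelarge, M., and L. Miolane (2019) "Fundamental limits of symmetric low-rank matrix estimation", Probability Theory and Related Fields 173, 859–929.

[11] Lesieur, T., F. Krzakala, and L. Zdeborová (2017) "Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications", Journal of Statistical Mechanics, 073403.

[12] Lyu, Z., and M. Yuan (2025) "Weak factor analysis via temporally weighted PCA", arXiv:2508.15675.

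[13] Miolane, L. (2017) "Fundamental limits of low-rank matrix estimation: the non-symmetric case", arXiv:1702.00473.

[14] Nelson, E. (1973) "The free Markoff field", Journal of Functional Analysis 12, 211–227.

[15] Onatski, A. (2006) "Asymptotic distribution of principal components estimator of large spherical factor models", manuscript, Columbia University.

[16] Onatski, A. (2012) "Asymptotics of the principal components estimator of large factor models with weakly influential factors", Journal of Econometrics 168, 244–258.

[17] Pastor-Satorras, R., and A. Vespignani (2001) "Epidemic spreading in scale-free networks", Physical Review Letters 86, 3200–3203.

[18] Perry, A., A. Wein, A. Bandeira, and A. Moitra (2018) "Optimality and sub-optimality of PCA I: spiked random matrix models", Annals of Statistics 46, 2416–2451.

[19] Sohn, Y., and A. Wein (2025) "Sharp phase transitions in estimation with low-degree polynomials", arXiv:2502.14407.

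[20] Wu, Y., and S. Verdú (2012) "Functional properties of minimum mean-square error and mutual information", IEEE Transactions on Information Theory 58, 1289–1301.

[21] Xu, M., J. Wang, and Y. Eldar (2025) "Sparse principal component analysis with energy profile dependent sample complexity", arXiv:2512.15191.

[22] Yuan, X.-T., and T. Zhang (2013) "Truncated power method for sparse eigenvalue problems", Journal of Machine Learning Research 14, 899–925.

[23] Zhang, Y., and M. Mondelli (2024) "Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods", Advances in Neural Information Processing Systems 37.
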